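# Strategy-Proof School Assignment by Match Quality: What Can Be Gained Beyond Tie-Breaking?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coarse priorities leave a school district many stable assignments, but selecting the one with the highest match quality is manipulable. We ask how much match quality can be attained under both stability and strategy-proofness. There are $n$ students, $m$ schools and $K$ priority classes, and each student's match quality lies in $[0,1]$. Preference lists are drawn independently from known distributions, and each list ends at any position it reaches with probability at least $\delta$. We construct a tie-breaker, fixed before preferences are reported, such that no deterministic, stable and strategy-proof mechanism exceeds the expected total match quality of deferred acceptance by more than $26\delta^{-2}\sqrt{(b+1)mn\ln(K+1)}$. Here $b$ measures how many others a student can affect by deleting an unused part of her list. It is zero for deferred acceptance and for non-bossy mechanisms. The order $\sqrt{bmn}$ is tight in the worst case, for $b$ between a large constant and order $n/m$. In particular, a sufficiently bossy mechanism can beat every tie-breaker by a constant per student.

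## 1 Introduction

School districts care about where students go. They would like short bus rides, good educational fits and many first choices. They also promise families that priorities will be respected, and that it is safe to report preferences truthfully. Deferred acceptance (DA) with a lottery keeps both promises (Gale and Shapley, 1962; Abdulkadiroğlu and Sönmez, 2003), but the lottery takes no account of the district's goals.

Abdulkadiroğlu, Dur and Grigoryan (2024), henceforth ADG, express these goals as student-school match qualities and maximize total match quality over stable assignments. They find sizable gains in New York City. Their mechanism is not strategy-proof, and they leave open the problem of optimizing under stability and incentive constraints together.

With strict priorities there would be nothing to optimize, since DA is then the only stable and strategy-proof mechanism (Alcalde and Barberà, 1994). With coarse priorities there are many others. A mechanism can let tied students trade seats, adjust reserves to the applicant pool, or break one student's ties using the reports of everybody else. A district therefore needs to know whether it should look for a new mechanism or only for a better tie-breaker.

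We study this question in finite markets under two assumptions. Preference lists are independent, with known distributions that may differ arbitrarily across students. Each list also ends with probability at least $\delta$ at every position it reaches, including the start. We consider deterministic strategy-proof mechanisms and lotteries over them, and we normalize each student's match quality to $[0,1]$.

The answer depends on one feature of the mechanism. A student *trims* her list by deleting the schools below her assignment, or by withdrawing if she is unassigned. Trimming does not change her own outcome. The *bossiness* $b$ of a mechanism bounds the number of other students it affects. Section 3 gives the exact definition, under which $b=0$ for DA, for its standard generalizations, and for every non-bossy mechanism.

Our first result (Theorem 1) constructs a tie-breaker that does not depend on reports. No stable and strategy-proof mechanism improves on DA with this tie-breaker by more than

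$$26\,\delta^{-2}\sqrt{\frac{(b+1)\ln(K+1)}{n/m}}$$

per student in expectation. The number of schools enters only through the number of students per school, $n/m$. So for fixed $\delta$ and $K$, when $n/m$ is large relative to $b+1$, designing the mechanism reduces to designing the tie-breaker. Up to an error of the same order, the attainable match quality is the largest value in an explicit family of linear programs.

Our second result (Theorem 2) shows that the dependence on bossiness is real. We construct markets with $K=3$ and $\delta=1/2$ in which an exactly stable and strategy-proof mechanism beats every tie-breaker by order $\sqrt{bmn}$ in total. This holds for $b$ from a large constant up to order $n/m$, where the gain is a constant per student. Two schools suffice, and the examples with more schools consist of separate districts. Stability and strategy-proofness alone therefore do not justify restricting attention to DA, even in large markets.

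The tie-breaker has a simple form when preferences are logit and match quality does not depend on the reported list. Each school $c$ ranks tied students by $q(s,c)-v_s$, where $q(s,c)$ is match quality and $v_s$ is one number per student. This is the match-quality tie-breaker that ADG use as a heuristic, corrected for what the student is expected to obtain.

The main difficulty is the upper bound. A strategy-proof mechanism lets each student choose from a menu that is independent of her own report. But stability restricts the menus through the admission cutoffs, and the cutoffs depend on all reports. Conditional on the cutoffs, menus and preferences can be strongly correlated. We prove a concentration inequality that limits this correlation in terms of $b$, without assuming anonymity or continuity.

Section 2 discusses related work and Section 3 sets up the problem. Section 4 constructs the tie-breaker and bounds the gain from other mechanisms. Section 5 shows that the bound is tight, and Section 6 concludes. Proofs are in the Appendix.

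## 2 Related Literature

The closest work optimizes over incentive-compatible assignments with a continuum of students. Bodoh-Creed (2020) imposes stability and incentive constraints. Ashlagi and Shi (2016) and Shi (2022) treat priorities as design variables, and Shi optimizes over distributions of budget sets using assortment planning. Our linear program is that formulation with stability constraints and a penalty added. Valenzuela-Stookey (2022) also asks how well a principal can do by choosing the priorities used in DA. Our contribution is the comparison with arbitrary deterministic, stable and strategy-proof mechanisms in a finite market. Theorem 2 shows that a budget-set program can underestimate what these achieve by a constant per student.

Echenique and Pereyra (2026) show in a continuum model that report-dependent lotteries can improve on DA with multiple tie-breaking. They have no exogenous priorities, and they impose incentive constraints in expectation for given utilities. Such mechanisms are outside the class we study.

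Abdulkadiroğlu, Pathak and Roth (2009) prove that no strategy-proof mechanism Pareto dominates DA with a given tie-breaker. Ehlers and Westkamp (2018) study strategy-proof tie-breaking that depends on reports. Neither paper bounds an objective that trades students off against each other. Liu and Pycia (2016) prove large-market equivalence for symmetric and efficient mechanisms under a regularity condition. We impose neither symmetry nor efficiency.

Non-bossiness is due to Satterthwaite and Sonnenschein (1981). For unassigned students, our condition $b=0$ is the local non-bossiness of Duque-Rosas, Pereyra and Torres-Martínez (2026). For assigned students, it is the familiar invariance to truncating a list below the assigned school.

We borrow several tools. The decomposition by cutoff profiles is from ADG, and the description of strategy-proofness by menus goes back to Hammond (1979). Our comparison of two cutoff systems uses the supply and demand reasoning of Azevedo and Leshno (2016). The moment generating function argument follows Chatterjee (2007). The mechanism of Section 5 uses the parity strategy from hat-guessing puzzles, which Aggarwal et al. (2005) applied to auctions.

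## 3 The Problem

There is a set $S$ of $n$ students and a set $C$ of $m$ schools. School $c$ has capacity $\kappa_c\ge1$. Student $s$ has priority $\rho_{sc}\in\{1,\dots,K\}$ at $c$, where smaller is better. Each student has a set of schools open to her, which may be all of $C$. Her **list** $P_s$ is a possibly empty sequence of distinct open schools. She prefers these schools in the listed order, then being unassigned, denoted $\varnothing$, and then any other school.

An **assignment** $\mu$ gives each student a listed school or $\varnothing$, with $|\mu(c)|\le\kappa_c$ for all $c$. It is **stable** if no student $s$ prefers to $\mu(s)$ a school that has an empty seat or admits someone with strictly worse priority. The **cutoff** of $c$ under $\mu$ is $\max_{s\in\mu(c)}\rho_{sc}$ if $c$ is full, and $K+1$ otherwise.

The **match quality** of student $s$ at outcome $o\in C\cup\{\varnothing\}$ is $q_s(P_s,o)\in[0,1]$. It may depend on her list, so ranks are covered along with distances and test scores.

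Lists are random, and the district knows their distributions. Write $P_s\sqsupseteq\pi$ if $P_s$ begins with the list $\pi$. We maintain the following assumption throughout.

**Assumption 1.** *Lists are independent across students. There is $\delta\in(0,1]$ such that for every student $s$ and every list $\pi$, including the empty one,*
$$\Pr(P_s=\pi)\ \ge\ \delta\,\Pr(P_s\sqsupseteq\pi).$$

In words, a family may turn to an outside option at any point of its list. Nothing is assumed about the order in which it ranks schools. Any distribution meets the inequality with $\delta=\epsilon/(m+1)$ once the list is cut, with probability $\epsilon$, at a uniformly random position in $\{0,\dots,m\}$. We call the priorities, capacities, open schools, match qualities and distributions a **market**.

A **mechanism** $\varphi$ maps each profile $P$ of lists to an assignment, and it may depend on the market in any way. It is **stable** if all its assignments are stable. It is **strategy-proof** if no student ever obtains a preferred outcome by misreporting. Its expected match quality is
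$$Q(\varphi)=\mathbb E\sum_{s}q_s\big(P_s,\varphi_s(P)\big).$$

A **tie-breaker** $\tau$ refines each school's priorities to a strict order, independently of the reports. We write $\mathrm{DA}^\tau$ for student-proposing DA under these orders. Its outcome is stable for the strict orders, and hence stable (Gale and Shapley, 1962). It is strategy-proof (Dubins and Freedman, 1981; Roth, 1982).

A **menu** is a set $B\subseteq C$. Let $\mathrm{ch}(P_s,B)$ be the first school of $P_s$ that lies in $B$, or $\varnothing$ if there is none.

**Observation 1.** *If $\varphi$ is strategy-proof, then for each $s$ and $P_{-s}$ there is a menu $B$ such that $\varphi_s(P_s,P_{-s})=\mathrm{ch}(P_s,B)$ for all $P_s$.*

To see this, take $B$ to be the set of schools that $s$ obtains with some report.

A student who is assigned to a school **trims** her list by deleting everything below that school. An unassigned student trims by submitting the empty list. By Observation 1, trimming leaves her own outcome unchanged.

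**Definition 1.** The **bossiness** of a strategy-proof mechanism is the smallest $b\ge0$ such that, at every profile,

1. trimming by an assigned student changes the outcomes of at most $b$ other students, and
2. trimming by an unassigned student moves at most $b$ other students into or out of the set of unassigned students.

Every non-bossy strategy-proof mechanism has $b=0$. So does $\mathrm{DA}^\tau$, although it is bossy in the usual sense. It never reads a list below the final assignment. When an unassigned student withdraws, the old outcome remains stable for the strict orders, and all such assignments place the same students (Roth, 1984). The same reasoning covers DA with any substitutable choice rules that satisfy the law of aggregate demand (Hatfield and Milgrom, 2005).

## 4 Match Quality Optimization by Tie-Breaking

### 4.1 Admissible Menus

Fix $r\in\{1,\dots,K+1\}^C$. A menu $B$ is **admissible** for student $s$ at $r$ if
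$$\{c:\rho_{sc}<r_c\}\ \subseteq\ B\ \subseteq\ \{c:\rho_{sc}\le r_c\}.$$
The district thus has discretion only at schools where the student's priority equals the cutoff. The **imbalance** of a demand vector $d\in\mathbb R^C$ is
$$\Delta_r(d)=\sum_{c:\,r_c\le K}|d_c-\kappa_c|+\sum_{c:\,r_c=K+1}(d_c-\kappa_c)_+ .$$
It counts excess demand at all schools, and empty seats at the schools that $r$ requires to be full.

Let $\sigma=(\sigma_s)$ give each student a lottery over her admissible menus. Suppose that she draws a menu independently of her list and chooses from it. Let $\bar q(\sigma)$ be the resulting expected total match quality, and let $\bar d(\sigma)$ be the expected demand vector. Define
$$W(r)=\max_\sigma\Big\{\bar q(\sigma)-\tfrac1\delta\,\Delta_r\big(\bar d(\sigma)\big)\Big\},\qquad W=\max_r W(r).\tag{1}$$

For each $r$ this is a linear program. To state its dual, let $\Pi(r)$ be the set of price vectors $p\in[-1/\delta,1/\delta]^C$ with $p_c\ge0$ whenever $r_c=K+1$, and put $p_\varnothing=0$. Let
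$$v_s(r,p)=\max_{B\text{ admissible}}\ \mathbb E\Big[q_s\big(P_s,\mathrm{ch}(P_s,B)\big)-p_{\mathrm{ch}(P_s,B)}\Big].$$
Since $\Delta_r(d)/\delta=\max_{p\in\Pi(r)}p\cdot(d-\kappa)$, the minimax theorem gives
$$W(r)=\min_{p\in\Pi(r)}\Big\{p\cdot\kappa+\sum_s v_s(r,p)\Big\}.\tag{2}$$

### 4.2 From Menus to a Tie-Breaker

Letting students choose from the menus would generally leave some schools over capacity and others with wasted seats. We use the menus only to break ties, and let DA clear the market.

**Menu Tie-Breaker for $r$**

***Step 1:*** *Find a solution $\sigma$ of the program defining $W(r)$.*

***Step 2:*** *Draw a menu $B_s$ from $\sigma_s$, independently for each student. Say that $s$ is invited to $c$ if $c\in B_s$.*

***Step 3:*** *At each school, order each priority class in any way that puts the invited students first.*

**Proposition 1.** *For every $r$, the menu tie-breaker $\tau$ satisfies*
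$$\mathbb E\big[Q(\mathrm{DA}^\tau)\big]\ \ge\ W(r)-\delta^{-1}\sqrt{mn},$$
*where the expectation is over the draw in Step 2.*

The reason is that DA seldom overrides a student's choice from her menu. Whenever it does, there is a chance of at least $\delta$ that the difference is between being assigned and being unassigned. The number of such students is at most the imbalance.

Let $\tau^*$ be a realization of the menu tie-breaker for a maximizing $r$ that does at least as well as the average realization.

### 4.3 An Upper Bound for Strategy-Proof Mechanisms

A **score** is a family $w=(w_s)$ of real functions $w_s(P_s,o)$. The most that student $s$ scores on average with a fixed menu is
$$\bar w_s=\max_{B\subseteq C}\ \mathbb E\,w_s\big(P_s,\mathrm{ch}(P_s,B)\big).$$
By Observation 1, a strategy-proof mechanism scores at most $\sum_s\bar w_s$ in expectation. We need more, because the relevant score will depend on the realized cutoffs. The next result allows the score to be selected after the reports are seen. It does not use stability.

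**Proposition 2.** *Let $\varphi$ be strategy-proof with bossiness $b$. Let $w^1,\dots,w^M$, with $M\ge2$, be scores taking values in an interval of length $L$. Then*
$$\mathbb E\max_{j\le M}\sum_s\Big(w^j_s\big(P_s,\varphi_s(P)\big)-\bar w^j_s\Big)\ \le\ \frac{8L}{\delta}\sqrt{(b+1)\,n\ln M}.$$

This does not follow from a bounded differences inequality. Even when $b=0$, a student who changes her own outcome may change everybody else's. The proof subtracts from each student's score a baseline that depends only on her list. The baseline is chosen so that the remainder has nonpositive mean on every set of lists with a common trimmed version, whatever her menu. We then only have to compare reports within such a set.

We apply Proposition 2 with one score for each cutoff profile, built from the prices in (2).

**Theorem 1.** *Under Assumption 1, every stable and strategy-proof mechanism $\varphi$ with bossiness $b$ satisfies*
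$$Q(\varphi)\ \le\ W+24\,\delta^{-2}\sqrt{(b+1)\,mn\ln(K+1)},$$
*and therefore*
$$Q(\varphi)\ \le\ Q(\mathrm{DA}^{\tau^*})+26\,\delta^{-2}\sqrt{(b+1)\,mn\ln(K+1)}.$$

By averaging, the same bounds hold for any report-independent lottery over such mechanisms with bossiness at most $b$.

Consider a sequence of markets with $\delta$ and $K$ fixed and $(b+1)m/n\to0$. The best match quality per student among stable and strategy-proof mechanisms with bossiness at most $b$ is then $W/n+o(1)$, and $\mathrm{DA}^{\tau^*}$ attains it up to $o(1)$. The markets need not converge, and no two students need be alike.

### 4.4 Logit Preferences

Preferences are **logit** if student $s$ has a weight $\alpha_{so}>0$ for $\varnothing$ and for each open school, and forms her list as follows. She draws options without replacement, with probabilities proportional to the weights, until she draws $\varnothing$. With independent draws across students, Assumption 1 holds with $\delta=\min_s\big(\alpha_{s\varnothing}/\sum_o\alpha_{so}\big)$.

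**Proposition 3.** *Suppose that preferences are logit and $q_s(P_s,o)=q(s,o)$. Let $r$ maximize $W(r)$, let $p$ solve (2), and put $v_s=v_s(r,p)$. Then $\tau^*$ can be chosen so that every school $c$ ranks equal-priority students to whom it is open in weakly decreasing order of $q(s,c)-v_s$.*

The number $v_s$ is the student's expected match quality from her menu, net of seat prices. A contested seat thus goes to the student who gains most relative to her own prospects.

## 5 The Gain from Bossiness

The next result shows that the order of the bound in Theorem 1 cannot be improved.

**Theorem 2.** *Let $k$ and $\ell$ be positive integers, and let $N$ be a positive common multiple of $8$ and $k$. There is a market with $m=2\ell$, $n=8\ell N$, $K=3$ and $\delta=1/2$ in which*

1. *$Q(\mathrm{DA}^\tau)\le\frac34\sqrt{mn}$ for every tie-breaker $\tau$, and*
2. *some stable and strategy-proof mechanism $\varphi$ with bossiness at most $4k$ has*
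$$Q(\varphi)\ \ge\ \Big(\frac{\sqrt k}{224}-\frac34\Big)\sqrt{mn}.$$

For large $k$, the gain is of order $\sqrt{kmn}$. At $k=N$, the mechanism obtains at least $n/448-\frac34\sqrt{mn}$. Its ratio to the best tie-breaker then grows without bound as schools become large.

The market consists of $\ell$ identical districts. Each has two schools, $c_1$ and $c_2$, which are open only to the district's own students. When $\ell=1$, all schools are open to all students. The capacities are $\kappa_1=3N/4$ and $\kappa_2=2N+N/8$. Both schools use the following priority classes.

| Class | Students | Distribution of lists |
|---|---|---|
| 1 | $2N$ | empty, $(c_1)$, $(c_1,c_2)$ with probabilities $\frac12,\frac14,\frac14$ |
| 2 | $4N$ | empty, $(c_2)$ with probabilities $\frac12,\frac12$ |
| 3 | $2N$ | empty, $(c_2)$ with probabilities $\frac12,\frac12$ |

Match quality is one when a class 3 student is assigned to $c_2$, and zero otherwise.

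Divide class 1 into $N$ pairs $(s_j,s_j')$, and divide the pairs into groups of $k$. A class 1 student is an **applicant** if she ranks $c_1$ first. Her **sign** $\varepsilon_s$ is $+1$ if she also lists $c_2$, and $-1$ otherwise. A pair is **active** if both members are applicants. The following mechanism runs separately in each district. It is defined for all profiles, including those with probability zero.

**Parity Mechanism**

***Step 1:*** *For each active pair $j$, let $\eta_j$ be the product of $\varepsilon_{s_i}$ over the other active pairs $i$ in its group, an empty product being $+1$. Defer $s_j$ if $\eta_j=+1$, and defer $s_j'$ otherwise.*

***Step 2:*** *Queue the applicants who are not deferred, in order of pair index. Behind them, queue the deferred applicants in the same order. Assign the first $\kappa_1$ in the queue to $c_1$, or all of them if there are fewer.*

***Step 3:*** *Assign each remaining class 1 student to $c_2$ if she lists it, and leave her unassigned otherwise.*

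***Step 4:*** *In a fixed order, let the students of class 2 and then class 3 take their favorite listed school with a remaining seat, if there is one.*

On average, classes 1 and 2 just about fill $c_2$. Class 3 obtains many seats only when unusually few of the students rejected by $c_1$ go on to $c_2$. Under DA, that number fluctuates by order $\sqrt N$. The parity mechanism treats each applicant independently of her own sign, but correlates the signs of the deferred students within a group. This raises the fluctuation to order $\sqrt{kN}$.

## 6 Discussion

Under Assumption 1, a district with large schools gives up little by keeping DA and optimizing its tie-breaker. To gain a constant per student, a stable and strategy-proof mechanism must let the unused part of a single list affect on the order of $n/m$ other students.

The loss relative to ADG's solution can nevertheless be large. In the market of Theorem 2, their match quality optimal assignment does at least as well as the parity mechanism with $k=N$. With truthful reports, it therefore has expected match quality of order $n$ when $N$ is large. Every stable and strategy-proof mechanism with bounded bossiness obtains only $O(\sqrt{mn})$.

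The results have limits. The constants in Theorem 1 are too large to give a numerical guarantee at typical school sizes. Computing $W$ is polynomial in $n$ but, like ADG's global optimization, exponential in $m$, although Proposition 1 applies to any cutoff profile the district chooses to try. Independence excludes aggregate uncertainty about demand, which is a separate reason to adapt to reports (Çelebi and Flynn, 2024). Random mechanisms that are strategy-proof only in expectation are not covered.

Two questions remain open. We do not determine the optimal value in a given market when bossiness is unrestricted. We also do not know whether weak group strategy-proofness, which DA satisfies, can replace the bound on bossiness.

## A Proofs of Main Results

### A.1 Proof of Proposition 1

**Lemma 1.** *Fix menus $(B_s)$ that are admissible at $r$, and a tie-breaker $\tau$ as in Step 3. Let $\nu(s)=\mathrm{ch}(P_s,B_s)$, $d_c=|\{s:\nu(s)=c\}|$ and $\mu=\mathrm{DA}^\tau(P)$. Then*
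$$\mathbb E\,\big|\{s:\mu(s)\ne\nu(s)\}\big|\ \le\ \delta^{-1}\,\mathbb E\,\Delta_r(d).$$

*Proof.* We first show that, at every profile, at most $\Delta_r(d)$ students are unassigned under exactly one of $\mu$ and $\nu$.

Let $I_c$ be the set of students invited to $c$. By admissibility and Step 3, it is an initial segment of the strict order at $c$. Let $J_c=S$ if $c$ is not full under $\mu$. Otherwise, let $J_c$ be the initial segment ending with the lowest student in $\mu(c)$. By definition, $\nu(s)$ is the first listed school $c$ with $s\in I_c$. Since $\mu$ is stable for the strict orders, $\mu(s)$ is the first listed school $c$ with $s\in J_c$. In both cases the outcome is $\varnothing$ if there is no such school.

The sets $I_c$ and $J_c$ are nested. Put
$$C^-=\{c:J_c\subsetneq I_c\},\qquad C^+=\{c:I_c\subsetneq J_c\}.$$
Schools in $C^-$ are full under $\mu$, since $J_c\ne S$. Schools in $C^+$ have $r_c\le K$, since $I_c\ne S$. If $s$ strictly prefers $\nu(s)$ to $\mu(s)$, then $\nu(s)\in C^-$. If she strictly prefers $\mu(s)$ to $\nu(s)$, then $\mu(s)\in C^+$.

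Suppose that $\mu(s)\in C^-$. Then $s$ is invited to $\mu(s)$, so she weakly prefers $\nu(s)$, and hence $\nu(s)\in C^-$. Every student with $\mu(s)=\varnothing\ne\nu(s)$ also has $\nu(s)\in C^-$. Counting the students with $\nu(s)\in C^-$ gives
$$|\{s:\mu(s)=\varnothing\ne\nu(s)\}|\le\sum_{c\in C^-}(d_c-\kappa_c).$$

Similarly, if $\nu(s)\in C^+$, then $s\in J_{\nu(s)}$, so she weakly prefers $\mu(s)$, and hence $\mu(s)\in C^+$. Every student with $\nu(s)=\varnothing\ne\mu(s)$ also has $\mu(s)\in C^+$. Therefore
$$|\{s:\nu(s)=\varnothing\ne\mu(s)\}|\le\sum_{c\in C^+}(\kappa_c-d_c).$$
The two right-hand sides add up to at most $\Delta_r(d)$, as claimed.

Now fix $s$ and $P_{-s}$, and let $B'$ be the menu that Observation 1 gives for $\mathrm{DA}^\tau$. We have $\mu(s)\ne\nu(s)$ exactly when $P_s$ contains a school of $B_s\cup B'$ and the first such school belongs to only one of the two menus. This event is a disjoint union of events $\{P_s\sqsupseteq\pi\}$, where $\pi$ ends at that school. If $P_s=\pi$, then exactly one of $\mu(s)$ and $\nu(s)$ is $\varnothing$. By Assumption 1,
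$$\delta\Pr\big(\mu(s)\ne\nu(s)\big)\le\Pr\big(\text{exactly one of }\mu(s),\nu(s)\text{ is }\varnothing\big).$$
Summing over $s$ proves the lemma. □

Now draw the menus as in Step 2, and take expectations over both menus and lists. Each $d_c$ is a sum of independent indicators with total mean $\bar d_c=\bar d_c(\sigma)$, so $\mathbb E|d_c-\bar d_c|\le\sqrt{\bar d_c}$. Since $\sum_c\bar d_c\le n$, the Cauchy–Schwarz inequality gives
$$\mathbb E\,\Delta_r(d)\le\Delta_r(\bar d)+\sqrt{mn}.$$
Match qualities lie in $[0,1]$, so Lemma 1 yields
$$\mathbb E\big[Q(\mathrm{DA}^\tau)\big]\ \ge\ \bar q(\sigma)-\delta^{-1}\,\mathbb E\,\Delta_r(d)\ \ge\ W(r)-\delta^{-1}\sqrt{mn}.\qquad\square$$

### A.2 Proof of Proposition 2

After shifting and scaling, we may assume that all scores lie in $[0,1]$. Put $U=1/\delta$. We consider only lists of positive probability. By Assumption 1, every initial part of such a list also has positive probability.

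A menu $B$ partitions a student's lists into **cells**. For each list $\pi$ whose last school, and no other, belongs to $B$, there is an *assigned cell* $\{P_s\sqsupseteq\pi\}$. The lists containing no school of $B$ form the *unassigned cell*. All lists in a cell have the same trimmed version, namely $\pi$ or the empty list.

**Lemma 2.** *For every $w_s$ with values in $[0,1]$, there is a function $a_s(P_s)$ with the following properties, where $u_s(P_s,o)=w_s(P_s,o)-a_s(P_s)$.*

1. *$\mathbb E\,a_s(P_s)=\bar w_s$, $|a_s|\le U$ and $|u_s|\le U$.*
2. *For every menu $B$ and each of its cells $\Gamma$,*
$$\mathbb E\big[u_s(P_s,\mathrm{ch}(P_s,B))\,\mathbf 1\{P_s\in\Gamma\}\big]\le0.$$

*Proof.* Drop the subscript $s$. For a nonempty list $\pi$ with last school $c$, let
$$g(\pi)=\mathbb E[w(P,c)\mid P\sqsupseteq\pi].$$
For the empty list, let $g=\bar w$. Write $\pi c$ for $\pi$ followed by $c$, and put
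$$h(\pi)=\Pr(P=\pi\mid P\sqsupseteq\pi),\qquad h(c\mid\pi)=\Pr(P\sqsupseteq\pi c\mid P\sqsupseteq\pi).$$
Then $h(\pi)\ge\delta$ and $h(\pi)+\sum_ch(c\mid\pi)=1$. Define
$$a(\pi)=g(\pi)+\frac1{h(\pi)}\sum_c h(c\mid\pi)\big(g(\pi)-g(\pi c)\big),$$
where the sum is over schools with $h(c\mid\pi)>0$. Rearranging,
$$h(\pi)a(\pi)+\sum_ch(c\mid\pi)g(\pi c)=g(\pi).$$
Backward induction on the length of $\pi$ now gives
$$\mathbb E[a(P)\mid P\sqsupseteq\pi]=g(\pi).\tag{3}$$

For the empty list, (3) says that $\mathbb E\,a(P)=\bar w$. Since $g$ takes values in $[0,1]$, we have $|a(\pi)-g(\pi)|\le(1-h(\pi))/h(\pi)\le U-1$. This proves part 1.

On an assigned cell $\{P\sqsupseteq\pi\}$, the student chooses the last school of $\pi$. By (3) and the definition of $g$, the expectation in part 2 is zero. The sum of these expectations over all cells is $\mathbb E\,w(P,\mathrm{ch}(P,B))-\bar w$, which is at most zero. So the expectation on the unassigned cell is at most zero as well. □

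Fix one score $w$, and write
$$\sum_s\big(w_s(P_s,\varphi_s(P))-\bar w_s\big)=Y^0+Y^++Y^-,$$
where
$$Y^0=\sum_s\big(a_s(P_s)-\bar w_s\big),\qquad Y^+=\sum_{s:\,\varphi_s(P)\ne\varnothing}u_s\big(P_s,\varphi_s(P)\big),\qquad Y^-=\sum_{s:\,\varphi_s(P)=\varnothing}u_s(P_s,\varnothing).$$
The terms of $Y^0$ are independent and centered, and each lies in an interval of length $2U$. Hoeffding's lemma gives $\mathbb Ee^{\lambda Y^0}\le\exp(nU^2\lambda^2/2)$.

**Lemma 3.** *For $Y\in\{Y^+,Y^-\}$ and all $\lambda\ge0$, we have $\mathbb Ee^{\lambda Y}\le\exp\big(2(b+1)nU^2\lambda^2\big)$.*

*Proof.* Write $Y=\sum_sy_s$, with $y_s=0$ for students who do not appear in the sum defining $Y$. Fix $s$ and $P_{-s}$. This fixes her menu by Observation 1, and by independence it leaves the distribution of $P_s$ unchanged. Let $\Gamma$ be an assigned cell if $Y=Y^+$, and the unassigned cell if $Y=Y^-$. On the other cells, $y_s=0$.

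Replacing a list in $\Gamma$ by its trimmed version changes at most $b+1$ terms of $Y$. For $Y^+$, this follows from part 1 of Definition 1. For $Y^-$, it follows from part 2, because another student's term depends only on her list and on whether she is unassigned. Each term changes by at most $2U$. All lists in $\Gamma$ have the same trimmed version, so $Y$ varies by at most $4(b+1)U$ on $\Gamma$.

Let $Y_{\min}$ be the minimum of $Y$ on $\Gamma$. On $\Gamma$ we then have
$$0\le e^{\lambda Y}-e^{\lambda Y_{\min}}\le\lambda(Y-Y_{\min})e^{\lambda Y}\le4(b+1)U\lambda\,e^{\lambda Y}.$$
Taking expectations over $P_s$, and using both parts of Lemma 2,
$$\begin{aligned}\mathbb E\big[y_se^{\lambda Y}\mathbf 1_\Gamma\big]&=e^{\lambda Y_{\min}}\,\mathbb E[y_s\mathbf 1_\Gamma]+\mathbb E\big[y_s(e^{\lambda Y}-e^{\lambda Y_{\min}})\mathbf 1_\Gamma\big]\\&\le4(b+1)U^2\lambda\,\mathbb E\big[e^{\lambda Y}\mathbf 1_\Gamma\big].\end{aligned}$$
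Sum over cells, average over $P_{-s}$, and sum over $s$. The function $\psi(\lambda)=\mathbb Ee^{\lambda Y}$ satisfies
$$\psi'(\lambda)\le4(b+1)nU^2\lambda\,\psi(\lambda),\qquad\psi(0)=1.$$
Integrating $\psi'/\psi$ proves the lemma. □

Suppose that $M$ random variables each satisfy $\mathbb Ee^{\lambda X_j}\le e^{\gamma^2\lambda^2/2}$ for $\lambda\ge0$. Jensen's inequality gives $\mathbb E\max_jX_j\le(\ln M)/\lambda+\gamma^2\lambda/2$ for every $\lambda>0$, and hence $\mathbb E\max_jX_j\le\gamma\sqrt{2\ln M}$.

Apply this across the $M$ scores, with $\gamma=U\sqrt n$ for $Y^0$ and $\gamma=2U\sqrt{(b+1)n}$ for each of $Y^+$ and $Y^-$. The three bounds add up to at most
$$5U\sqrt{2(b+1)n\ln M}\ \le\ 8U\sqrt{(b+1)n\ln M}.\qquad\square$$

### A.3 Proof of Theorem 1

For each $r$, fix a minimizer $p^r$ in (2). Call a pair $(P_s,o)$ **consistent** with $r$ if both of the following hold:

- $o=\varnothing$ or $\rho_{so}\le r_o$;
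- student $s$ prefers no school $c$ with $\rho_{sc}<r_c$ to $o$.

Define the score
$$w^r_s(P_s,o)=\begin{cases}q_s(P_s,o)-p^r_o&\text{if }(P_s,o)\text{ is consistent with }r,\\-1/\delta&\text{otherwise.}\end{cases}$$
Its values lie in $[-1/\delta,\,1+1/\delta]$, an interval of length at most $3/\delta$.

We first show that
$$\bar w^r_s\le v_s(r,p^r).\tag{4}$$
Given any menu $B$, add the schools with $\rho_{sc}<r_c$ and delete those with $\rho_{sc}>r_c$. The resulting menu $B'$ is admissible. Let $o=\mathrm{ch}(P_s,B)$ and $o'=\mathrm{ch}(P_s,B')$.

If $(P_s,o)$ is consistent, then $o$ was not deleted and no preferred school was added, so $o'=o$. If it is not consistent, its score is $-1/\delta$. In both cases,
$$w_s^r(P_s,o)\le q_s(P_s,o')-p^r_{o'}.$$
Taking expectations proves (4).

Now fix a profile $P$, let $\mu=\varphi(P)$, and let $r$ be the cutoff profile of $\mu$. By the definition of cutoffs and by stability, every pair $(P_s,\mu(s))$ is consistent with $r$. Moreover, $p^r_c|\mu(c)|\le p^r_c\kappa_c$ for every $c$. Indeed, $c$ is full if $r_c\le K$, and $p_c^r\ge0$ otherwise. Using (2) and (4),
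$$\begin{aligned}\sum_sq_s(P_s,\mu(s))&=\sum_sw^r_s(P_s,\mu(s))+\sum_cp^r_c|\mu(c)|\\&\le W(r)+\sum_s\big(w^r_s(P_s,\mu(s))-\bar w^r_s\big)\\&\le W+\max_{r'}\sum_s\big(w^{r'}_s(P_s,\mu(s))-\bar w^{r'}_s\big).\end{aligned}$$

Take expectations and apply Proposition 2 with $M=(K+1)^m$ and $L=3/\delta$. This gives the first inequality of the theorem. The second follows from $Q(\mathrm{DA}^{\tau^*})\ge W-\delta^{-1}\sqrt{mn}$, together with $\delta\le1$ and $1\le2\sqrt{\ln(K+1)}$. □

### A.4 Proof of Proposition 3

The argument is the one behind revenue-ordered assortments (Talluri and van Ryzin, 2004). Schools that are not open to a student affect neither her choices nor DA, so we ignore them. From menu $B$, student $s$ chooses $o\in B\cup\{\varnothing\}$ with probability proportional to $\alpha_{so}$. By the definition of $v_s$, every admissible $B$ therefore satisfies
$$\sum_{o\in B\cup\{\varnothing\}}\alpha_{so}\big(q(s,o)-p_o-v_s\big)\le0,$$
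with equality exactly when $B$ attains $v_s$.

A menu that attains $v_s$ thus maximizes this sum. Among the schools with $\rho_{sc}=r_c$, it contains all those with $q(s,c)-v_s>p_c$ and none with $q(s,c)-v_s<p_c$.

A solution $\sigma$ of (1) forms a saddle point with $p$, so each $\sigma_s$ is supported on menus that attain $v_s$. Order each priority class at $c$ by $q(s,c)-v_s$, putting invited students first among those with equal values. In class $r_c$, this puts all invited students first. In every other class, either all students are invited or none are. The order therefore meets the requirement of Step 3. □

### A.5 Proof of Theorem 2

The districts do not interact and $\sqrt{mn}=4\ell\sqrt N$. It suffices to consider one district and prove the bounds $3\sqrt N$ for DA and $\sqrt{kN}/56-3\sqrt N$ for the parity mechanism. The distributions in the table satisfy Assumption 1 with $\delta=1/2$.

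We view the queue as a sequence of *places*. Each pair with an applicant has one place in the front part, and each active pair has another in the back part. The sequence of places depends only on the set of applicants. Signs determine only which member of an active pair occupies which of its two places.

**Stability.** Step 3 is feasible because $\kappa_2\ge2N$. A class 1 student who is not an applicant gets her most preferred outcome. An applicant is denied $c_1$ only when it is filled with class 1 students, and she then gets $c_2$ if she lists it. A student in Step 4 is denied a school only when it is filled with students of weakly better priority.

**Strategy-proofness.** Fix the reports of everyone except a class 1 student. If she applies to $c_1$, neither the sequence of places nor her own place depends on her sign, because $\eta_j$ omits her pair. She can always obtain $c_2$. So she receives her choice from one of the menus $\{c_1,c_2\}$ and $\{c_2\}$, and the menu does not depend on her report. A student in Step 4 chooses among seats left by the students before her.

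**Bossiness.** Trimming by a student in class 2 or 3 changes nothing, and neither does trimming by a class 1 student who is not an applicant. Two cases remain in which a list changes. An admitted applicant may delete $c_2$, which leaves the sequence of places unchanged. An unassigned applicant may withdraw, which removes one place at or behind her own, and hence beyond the first $\kappa_1$.

In both cases, the places that receive $c_1$ stay the same, and their occupants change only within her group. So at most $2k$ class 1 students change outcomes. If none do, Step 4 is unaffected. If some do, class 1 fills $c_1$ at both profiles, and the number of seats left at $c_2$ changes by at most $2k$. At most $2k$ students in Step 4 then change outcomes. The bossiness is at most $4k$.

**Match quality.** Let $H_2$ and $H_3$ be the numbers of students in classes 2 and 3 who list $c_2$. These are binomial, with
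$$\mathbb E|H_2-2N|\le\sqrt N,\qquad\mathbb E|H_3-N|\le\sqrt{N/2}.$$
Let $F$ be the number of rejected applicants who list $c_2$. At every profile of positive probability, under DA as well as under the parity mechanism, total match quality is
$$\min\Big\{H_3,\ \big((N/8-F)+(2N-H_2)\big)_+\Big\}.\tag{5}$$
Conditional on the set of applicants, their signs are independent and uniform.

*Deferred acceptance.* All applications to $c_1$ are made in the first round. The set of students it rejects therefore depends only on the set of applicants and the tie-breaker. Let $T$ be the size of the rejected set.

The number of applicants has mean $N$ and variance $N/2$, so $\mathbb E|T-N/4|\le\sqrt{N/2}$. Given the applicants, $F$ is binomial with parameters $T\le2N$ and $1/2$, so $\mathbb E|F-T/2|\le\sqrt{N/2}$. By (5),
$$Q(\mathrm{DA}^\tau)\le\mathbb E|F-N/8|+\mathbb E|H_2-2N|\le\tfrac32\sqrt{N/2}+\sqrt N\le3\sqrt N.$$

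*The parity mechanism.* Let $Z$ be the number of pairs with an applicant, and let $A$ be the number of active pairs. Their means are $3N/4$ and $N/4$, and each has variance $3N/16$.

The rejected students are the last $(Z+A-\kappa_1)_+$ in the queue, and the deferred students are the last $A$. If $F'$ is the number of deferred students who list $c_2$, it follows that $|F-F'|\le|Z-3N/4|$.

For a group $g$, let $A_g$ be its number of active pairs, and let $\chi_g$ be the product of $\varepsilon_{s_j}$ over these pairs. For an active pair $j$ in group $g$ we have $\eta_j\varepsilon_{s_j}=\chi_g$. The sign of its deferred member is therefore
$$\frac{1+\eta_j}2\,\varepsilon_{s_j}+\frac{1-\eta_j}2\,\varepsilon_{s_j'}=\frac12\Big(\chi_g+\varepsilon_{s_j}+(1-\eta_j)\varepsilon_{s_j'}\Big).$$
Summing over active pairs,
$$F'=\frac A2+\frac X4+\frac R4,\qquad X=\sum_gA_g\chi_g,\qquad R=\sum_{j\text{ active}}\big(\varepsilon_{s_j}+(1-\eta_j)\varepsilon_{s_j'}\big).$$

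Given the applicants, the terms $\varepsilon_{s_j}$ and $(1-\eta_j)\varepsilon_{s'_j}$ are pairwise orthogonal, since no $\eta_i$ involves the sign of a second member. Hence $\mathbb ER^2\le5N$, and
$$\mathbb E\Big|F-\frac N8-\frac X4\Big|\le\Big(\frac{\sqrt3}4+\frac{\sqrt3}8+\frac{\sqrt5}4\Big)\sqrt N\le1.25\sqrt N.$$

The function $(h,z)\mapsto\min\{h,z_+\}$ is 1-Lipschitz in each argument. Since $|X|\le N$, its value at $(N,-X/4)$ is $(-X/4)_+$. Thus (5) gives
$$Q(\varphi)\ \ge\ \mathbb E(-X/4)_+-\big(1.25+1+\sqrt{1/2}\big)\sqrt N\ \ge\ \mathbb E(-X/4)_+-3\sqrt N.$$

Given the applicants, the $\chi_g$ with $A_g\ge1$ are independent uniform signs. So $X$ is conditionally symmetric, with second moment $V=\sum_gA_g^2$ and fourth moment at most $3V^2$. By Hölder's inequality, its conditional mean absolute value is at least $\sqrt{V/3}$. There are $N/k$ groups, so $V\ge A^2k/N$. Therefore
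$$\mathbb E(-X/4)_+=\frac18\,\mathbb E|X|\ \ge\ \frac18\sqrt{\frac{k}{3N}}\;\mathbb EA\ =\ \frac{\sqrt{kN}}{32\sqrt3}\ \ge\ \frac{\sqrt{kN}}{56}.$$
This completes the proof. □
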